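\documentclass[aps,pre,onecolumn,amsmath,amssymb,10pt,a4paper]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue,hypertexnames=false]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{How many strategies can co-exist under \texorpdfstring{$q$}{q}-deformed evolutionary dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $q$-deformed evolutionary games with $q>1$ imitation is conformist, and sufficiently rare strategies die out. We ask how many strategies can nevertheless co-exist in an infinite well-mixed population with Fermi updating. Among matrix games with payoffs in $[0,\beta]$, we prove that the largest number of strategies present at a linearly stable fixed point is $\exp[(1+o(1))\beta/\max\{2,q-1\}]$, as $\beta\to\infty$ at fixed $q>1$. For symmetric payoff matrices this number is only linear in $\beta$. We also locate the onset of co-existence exactly. If $A_{aa}+A_{bb}-A_{ab}-A_{ba}\ge-4(q-1)$ for every pair of strategies, then almost every trajectory converges to a pure strategy. If a single pair violates this condition, then adding a suitable zero-sum game produces a stable fixed point at which all strategies are present.
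\end{abstract}
\maketitle

\section{Introduction}

Since the work of Maynard Smith and Price \cite{smith}, evolutionary game theory has been used to explain why different behaviours persist side by side in one population. The usual mechanism is that a strategy does well when it is rare. Under the replicator equations this mechanism can support any number of strategies, however weak selection may be \cite{hofbauer}.

Conformity acts in the opposite direction. In the $q$-voter model \cite{castellano} an individual is persuaded by a unanimous group of $q$ others, which for $q>1$ puts minorities at a disadvantage. Kitching and Galla \cite{kg} combined this rule with payoff comparison through a Fermi function \cite{traulsen}, and called the result $q$-deformed evolutionary dynamics. They classified all $2\times2$ games, and studied cyclic games with three strategies through linear stability analysis and numerical integration. Zealots have since been added to the two-strategy model \cite{zealots}.

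Two thresholds appear in Ref.~\cite{kg} for $q>1$. Let $\delta$ be the strength of anti-coordination in the game, defined in Sec.~\ref{sec:model}. Stable co-existence of two strategies becomes possible at $\delta=4(q-1)$. The centre of the rock-paper-scissors game becomes stable at $\delta=6(q-1)$. This suggests that conformity limits diversity, and that $S$ strategies require $\delta>2S(q-1)$.

In this paper we determine how many strategies can co-exist. The rule just suggested is exact for symmetric payoff matrices, and it bounds the diversity of general games in the limit of weak selection. Beyond these cases it fails. The true threshold is $\delta=4(q-1)$ for every $S\ge2$. The range of payoffs needed for $S$ strategies to co-exist at a stable fixed point grows only as $\max\{2,q-1\}\ln S$.

Conformist bias has been studied in simple games \cite{skyrms}, and it is known to let dominated strategies survive \cite{mv}. In ecology, faster-than-exponential growth leads to the `survival of the common' \cite{szathmary}. Co-existence in spite of a cost of rarity has been analysed for two species \cite{schreiber} and in models of large communities \cite{aubier,altieri}, and Allee terms have been added to the replicator equations \cite{kuperman}. We are not aware of an earlier determination of the largest diversity that conformist imitation permits, or of a global convergence theorem for $q$-deformed games with more than two strategies. The mathematical ideas that we borrow are credited where they are used.

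Section~\ref{sec:model} defines the model. In Sec.~\ref{sec:fixed} we linearise about a general interior fixed point and treat symmetric payoff matrices. Section~\ref{sec:onset} covers the onset of co-existence and weak selection, and Sec.~\ref{sec:strong} covers strong selection. We close with a discussion in Sec.~\ref{sec:discussion}. The longer proofs are in the Supplemental Material (SM).

\section{Model definitions}\label{sec:model}

\subsection{Payoff matrix}

There are $S$ strategies, with frequencies $\bx=(x_1,\dots,x_S)^T$ summing to one. The payoff to strategy $a$ is $\pi_a=\sum_bA_{ab}x_b$. We absorb the intensity of selection into $A$. Adding a constant to a column of $A$ does not change payoff differences, so we may assume
\begin{equation}\label{eq:beta}
0\le A_{ab}\le\beta .
\end{equation}
Equivalently, a game with payoffs in $[0,1]$ is played at intensity of selection $\beta$. We further define
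\begin{equation}
u_{ab}=A_{aa}+A_{bb}-A_{ab}-A_{ba},\qquad \delta=\max_{a,b}\,(-u_{ab}),
\end{equation}
so that $0\le\delta\le2\beta$. Here $u_{ab}$ is the parameter $u$ of Ref.~\cite{kg} for the $2\times2$ game between $a$ and $b$. For the cyclic game of that reference, $\delta$ agrees with the parameter of the same name whenever the latter is non-negative. Adding a zero-sum game, i.e.\ an antisymmetric matrix, leaves all $u_{ab}$ unchanged.

\subsection{\texorpdfstring{$q$}{q}-deformed rate equations}

Throughout, $q>1$ is real and $\tau=q-1$. A player of type $b$ who samples $q$ players of type $a$ switches to $a$ with probability $g_{ab}=1/(1+e^{\pi_b-\pi_a})$. The sign is such that higher payoffs are favoured. In an infinite well-mixed population one obtains \cite{kg}
\begin{equation}\label{eq:rate}
\dot x_a=f_a(\bx)=\sum_{b}\left(x_a^qx_b\,g_{ab}-x_ax_b^q\,g_{ba}\right).
\end{equation}
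The vector field is $C^1$ on the closed simplex. Each face is invariant, and carries the dynamics of the corresponding subgame.

Since $g_{ab}\ge1/(1+e^\beta)$ and $\sum_bx_b^q\ge S^{-\tau}$, we have
\begin{equation}\label{eq:percap}
-1\le\frac{\dot x_a}{x_a}\le x_a^\tau-2c_0,\qquad c_0=\frac{S^{-\tau}}{2(1+e^\beta)} .
\end{equation}
Along a trajectory, each frequency therefore either stays above $\epsilon_0=c_0^{1/\tau}$ for all $t\ge0$, or is $O(e^{-c_0t})$. In the first case we say that the strategy \emph{survives}. The survivors need not settle at a fixed point. `Almost every' refers to Lebesgue measure on initial conditions.

A fixed point is \emph{linearly stable} if all eigenvalues of the Jacobian on the simplex have negative real part. We write $M_q(\beta)$ for the largest number of strategies present at a linearly stable fixed point, over games of all sizes that obey Eq.~(\ref{eq:beta}). Restricting to the strategies that are present preserves stability, so it is enough to consider interior fixed points.

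\section{Fixed points and their stability}\label{sec:fixed}

\subsection{General payoff matrices}

Let $h_a=\pi_a+\tau\ln x_a$. In the interior, Eq.~(\ref{eq:rate}) reads
\begin{equation}\label{eq:h}
\dot x_a=\sum_b x_ax_b\,\frac{e^{h_a}-e^{h_b}}{e^{\pi_a}+e^{\pi_b}} .
\end{equation}
Looking at a strategy with maximal $h_a$ shows that $\bx$ is a fixed point if and only if all $h_a$ are equal. Thus $x_a\propto e^{-\pi_a/\tau}$, which is a logit equilibrium \cite{mckelvey} at the negative temperature $1-q$. Rarer strategies must earn more, and
\begin{equation}\label{eq:ratio}
(x_{\max}/x_{\min})^\tau\le e^\beta .
\end{equation}

To first order, a perturbation $\xi$ of an interior fixed point, with $\sum_a\xi_a=0$, obeys
\begin{equation}\label{eq:lin}
\dot\xi_a=\sum_bx_ax_bK_{ab}(\eta_a-\eta_b),\qquad
\eta=(A+\tau D^{-1})\xi,\qquad
K_{ab}=\frac{1}{x_a^{-\tau}+x_b^{-\tau}},
\end{equation}
where $D=\operatorname{diag}(x_a)$. In terms of the unit vectors $e_a$, the Jacobian is $J=\sum_{a<b}x_ax_bK_{ab}(e_a-e_b)(e_a-e_b)^T(A+\tau D^{-1})$. Hence
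\begin{equation}\label{eq:trace}
\tr J=\sum_{a<b}K_{ab}\left[u_{ab}x_ax_b+\tau(x_a+x_b)\right].
\end{equation}

To separate conformity from the game, write $\xi=Dz$ and use the inner product $\langle z,z'\rangle=\sum_ax_az_az'_a$. Then $z$ lies in the space $Z$ of vectors orthogonal to the constants. Let $\Pi$ be the orthogonal projection onto $Z$. As an operator on $Z$,
\begin{equation}\label{eq:JLB}
J=\tau L(I+B),\qquad (Lz)_a=\sum_bx_bK_{ab}(z_a-z_b),\qquad B=\tau^{-1}\Pi AD .
\end{equation}
The operator $L$ is self-adjoint, with $\langle z,Lz\rangle=\frac12\sum_{a,b}x_ax_bK_{ab}(z_a-z_b)^2$. For $z\in Z$ the same expression without $K_{ab}$ equals $\langle z,z\rangle$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_{S-1}$ of $L$ therefore lie in $[x_{\min}^\tau/2,\,x_{\max}^\tau/2]$. Writing $\|\cdot\|_{\rm F}$ for the Frobenius norm in an orthonormal basis, we conclude that
\begin{equation}\label{eq:norms}
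\frac{\lambda_{S-1}}{\lambda_1}\ge e^{-\beta},\qquad
\|B\|_{\rm F}^2\le\frac{1}{\tau^2}\sum_{a,b}x_ax_bA_{ab}^2\le\frac{\beta^2}{\tau^2} .
\end{equation}

\subsection{Symmetric payoff matrices}\label{sec:sym}

If $A=A^T$, then $J$ is similar to the self-adjoint operator $\tau L^{1/2}(I+B)L^{1/2}$. Linear stability then means that
\[
\xi^TA\xi+\tau\sum_a\xi_a^2/x_a<0
\]
for all $\xi\ne0$ with $\sum_a\xi_a=0$. Let $S\ge2$, and take $\xi=e_a-e_b$, where $a$ and $b$ are the two rarest strategies. Since $x_a+x_b\le2/S$, stability requires
\begin{equation}\label{eq:sym}
\delta>\tau\left(\frac1{x_a}+\frac1{x_b}\right)\ge2S(q-1).
\end{equation}
This is sharp. For $A_{aa}=0$ and $A_{ab}=\beta$ ($a\neq b$) we have $\delta=2\beta$, and the quadratic form at the centre of the simplex is $(\tau S-\beta)\sum_a\xi_a^2$. Among symmetric matrices obeying Eq.~(\ref{eq:beta}), the largest number of strategies at a linearly stable fixed point is thus exactly $\max\{1,\lceil\beta/\tau\rceil-1\}$.

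\section{The onset of co-existence}\label{sec:onset}

\subsection{A threshold independent of the number of strategies}

We now allow general payoff matrices and general long-time behaviour.

\begin{theorem}\label{thm:onset}
Let $q>1$ and $S\ge2$.
\begin{enumerate}
\item[(a)] If $\delta\le4(q-1)$, then almost every trajectory of Eq.~(\ref{eq:rate}) converges to a corner of the simplex.
\item[(b)] If $\delta>4(q-1)$, then there is an antisymmetric matrix $Q$ such that the game $A+Q$ has a linearly stable fixed point at which all $S$ strategies are present.
\end{enumerate}
\end{theorem}

Part (a) excludes attracting limit cycles, chaotic attractors and attracting heteroclinic cycles, however strong the zero-sum part of the game is. For the cyclic game of Ref.~\cite{kg} it proves convergence to the corners, for almost every initial condition, in the region $q>1$, $q\ge1+\delta/4$ of the phase diagram. Together with Sec.~\ref{sec:sym} it also shows that $M_q(\beta)=1$ if and only if $\beta\le2(q-1)$.

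To prove (a) we construct, on each face with at least three strategies, a volume that the flow strictly expands (SM, Secs.~\ref{sm:volume} and \ref{sm:density}). Volume arguments of this kind are classical for the replicator equations \cite{eshel,akin}, and are used in control theory to prove convergence from almost every initial condition \cite{rantzer}. The work here lies in finding a density that reaches the exact threshold for every $q$.

Part (b) says that one anti-coordinating pair can carry any number of further strategies. The reason is visible in Eq.~(\ref{eq:trace}). A rare strategy evolves slowly, and its contribution to the trace is only of order $x_a^\tau$. Once the trace is negative, a zero-sum game can share out the damping among all modes (SM, Sec.~\ref{sm:rotation}). The entries of $Q$ may be large.

\subsection{Weak selection}

A simpler density gives a bound that holds on both sides of the threshold (SM, Sec.~\ref{sm:density}).

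\begin{theorem}\label{thm:weak}
Let $q>1$ and assume Eq.~(\ref{eq:beta}). Along almost every trajectory of Eq.~(\ref{eq:rate}), the number of surviving strategies is at most
\[
\max\left\{1,\ \frac{1+e^\beta}{2}\cdot\frac{\delta}{2(q-1)}\right\}.
\]
\end{theorem}

In the limit $\beta\to0$ with $\delta/(q-1)$ fixed, the second entry tends to $\delta/[2(q-1)]$. This is the value in Eq.~(\ref{eq:sym}), and the example in Sec.~\ref{sec:sym} shows that it cannot be lowered. The threshold $q_c=1+\delta/6$ of Ref.~\cite{kg} is thus the case $S=3$ of a general weak-selection threshold $q_c=1+\delta/(2S)$.

\section{Strong selection}\label{sec:strong}

For large $\beta$ the bound in Theorem~\ref{thm:weak} is exponential, whereas symmetric matrices give only linear growth. Our main result is the exact growth rate for fixed points.

\begin{theorem}\label{thm:main}
For every fixed $q>1$,
\[
\lim_{\beta\to\infty}\frac{\ln M_q(\beta)}{\beta}=
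\begin{cases}
1/2, & 1<q\le3,\\
1/(q-1), & q\ge3 .
\end{cases}
\]
\end{theorem}

\subsection{Two upper bounds}

The two regimes come from two different obstructions. The first is that the frequencies must sum to one. At a linearly stable interior fixed point with $S\ge2$, some term in Eq.~(\ref{eq:trace}) is negative. For that pair $\tau(1/x_a+1/x_b)<2\beta$, so $x_{\max}>\tau/\beta$. Equation~(\ref{eq:ratio}) and $Sx_{\min}\le1$ now give
\begin{equation}\label{eq:up1}
S\le(\beta/\tau)\,e^{\beta/\tau}.
\end{equation}

The second obstruction is dynamical. In Eq.~(\ref{eq:JLB}), conformity produces $S-1$ unstable modes with growth rates $\tau\lambda_j$. The game acts as a feedback $B$ of limited size. The following inequality shows that such a feedback can succeed only if the growth rates are spread over many time scales (SM, Sec.~\ref{sm:matrix}).

\begin{lemma}\label{lem:matrix}
Let $L$ be a real symmetric matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, and let $B$ be a real $n\times n$ matrix. Suppose that no eigenvalue of $L(I+B)$ has positive real part. Then, for every $\nu\in(\frac12,1)$,
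\[
\sum_{j=1}^n(\lambda_j/\lambda_1)^\nu\le C_\nu\|B\|_{\rm F}^2 ,
\]
where $C_\nu$ depends only on $\nu$.
\end{lemma}

Combining this with Eq.~(\ref{eq:norms}), we find
\begin{equation}\label{eq:up2}
S\le1+C_\nu(\beta/\tau)^2e^{\nu\beta}.
\end{equation}
Since $\nu$ can be arbitrarily close to $\frac12$, Eqs.~(\ref{eq:up1}) and (\ref{eq:up2}) show that $\limsup_{\beta\to\infty}\beta^{-1}\ln M_q(\beta)\le1/\max\{2,\tau\}$.

\subsection{Games with exponentially many co-existing strategies}

On the exponential scale there is no further obstruction (SM, Sec.~\ref{sm:construction}).

\begin{lemma}\label{lem:games}
Let $q>1$ and $\gamma>\max\{2,q-1\}$. There is a constant $C_*=C_*(q,\gamma)$ with the following property. For every $n\ge1$ there is a game with strategies $0,1,\dots,n$ which has a linearly stable interior fixed point, and whose payoffs satisfy
\[
A_{0b}=0,\qquad |A_{ab}-\gamma\ln a|\le C_*\qquad(1\le a\le n,\ 0\le b\le n).
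\]
\end{lemma}

After adding $C_*$ to all entries, these games obey Eq.~(\ref{eq:beta}) whenever $\gamma\ln n+2C_*\le\beta$. Hence $M_q(\beta)\ge e^{(\beta-2C_*)/\gamma}$. Since $\gamma$ can be arbitrarily close to $\max\{2,\tau\}$, this completes the proof of Theorem~\ref{thm:main}.

Each of these games consists of constant fitnesses $\gamma\ln a$, plus a frequency-dependent part that stays bounded as $n\to\infty$. With the constant fitnesses alone we would have $\delta=0$, and almost every trajectory would converge to a pure strategy. At the stable fixed point the frequencies follow the power law $x_a\propto a^{-\gamma/\tau}$ for $a\ge1$, and conformity acts on strategy $a$ at a rate of order $a^{-\gamma}$. The condition $\gamma>\tau$ makes the frequencies summable. The condition $\gamma>2$ separates the rates enough for a bounded feedback to stabilise all of them.

\section{Discussion}\label{sec:discussion}

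We have studied the diversity that $q$-deformed Fermi dynamics can sustain for $q>1$, in infinite well-mixed populations. Whether co-existence is possible at all, for some choice of the zero-sum part of the game, is decided by pairs of strategies. How many strategies can co-exist at given $\beta$ depends strongly on that zero-sum part. Without it the maximum is linear in $\beta$, and with it the maximum is exponential. For $1<q\le3$ the exponent is set by the separation of time scales and does not depend on $q$. For $q\ge3$ it is set by the normalisation of the frequencies.

These results have limits. Theorem~\ref{thm:main} is about the best possible games. Linear stability persists under small changes of the payoffs, but we have no lower bound on the size of the permitted changes, or on the basins of attraction. Theorem~\ref{thm:main} also concerns fixed points only. If we count the survivors on any set of initial conditions of positive measure, then Theorems~\ref{thm:weak} and \ref{thm:main} place the exponent between $1/\max\{2,q-1\}$ and $1$. We do not know whether oscillations can support exponentially more strategies than fixed points. It would also be interesting to find the typical number of survivors in random games, and the lifetime of the states in Lemma~\ref{lem:games} in finite populations.

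\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large Supplemental Material}\end{center}

\section{From volume expansion to extinction}\label{sm:volume}

For a set $F$ of strategies, let $f^F$ be the vector field on the corresponding face. Let $\Omega_F$ be the set of interior initial conditions whose set of survivors is $F$. For a positive $C^1$ function $\rho$ on the interior of the face, define $\mathcal D_\rho=\rho^{-1}\operatorname{div}(\rho f^F)$, with the divergence taken within the face.

\begin{lemma}\label{lem:null}
The set $\Omega_F$ has measure zero in each of the following cases:
\begin{enumerate}
\item[(i)] $|F|\ge2$, and for some $\rho$ we have $\mathcal D_\rho>0$ throughout the interior of the face;
\item[(ii)] $F=\{a,b\}$ with $a\ne b$ and $u_{ab}\ge-4\tau$.
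\end{enumerate}
\end{lemma}

\begin{proof}
By Eq.~(\ref{eq:percap}), $\Omega_F$ is covered by the compact sets $U_k$, $k=1,2,\dots$, of initial conditions such that for all $t\ge0$
\[
x_a(t)\ge\epsilon_0\quad(a\in F),\qquad k^{-1}e^{-t}\le x_c(t)\le ke^{-c_0t}\quad(c\notin F).
\]
Fix $k$, and let $U(t)$ be the image of $U_k$ at time $t$.

We use the coordinates $y_a=x_a/\sum_{b\in F}x_b$ for $a\in F$, and $w_c=\ln x_c$ for $c\notin F$. On $U(t)$ the point $y$ lies in the compact part $\{y_a\ge\epsilon_0\}$ of the face, and each $w_c$ lies in an interval of length $O(1+t)$. For the measure $\dd m=\rho(y)\,\dd y\,\dd w$ this gives
\begin{equation}\label{eq:poly}
m(U(t))=O\big((1+t)^S\big).
\end{equation}

Now $\dot y$ is a $C^1$ function of $y$ and of the $x_c$ with $c\notin F$, and it equals $f^F(y)$ when these $x_c$ vanish. Also
\[
\dot w_c=x_c^\tau\sum_bx_bg_{cb}-\sum_bx_b^qg_{bc},
\]
so that $\partial\dot w_c/\partial w_c=O(x_c^\tau+x_c)$. The divergence of the full flow with respect to $m$ is therefore $\mathcal D_\rho(y)+o(1)$, uniformly on $U(t)$ as $t\to\infty$.

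In case (i), $\mathcal D_\rho$ has a positive minimum on $\{y_a\ge\epsilon_0\}$. If $m(U_k)>0$, Liouville's formula makes $m(U(t))$ grow exponentially. This contradicts Eq.~(\ref{eq:poly}).

In case (ii), write $y=y_a$ and take $\rho=1$. By Eq.~(\ref{eq:h}), $f^F(y)$ has the sign of
\[
h_a-h_b=\tau\ln\frac{y}{1-y}+u_{ab}\,y+\text{const}.
\]
Since $u_{ab}\ge-4\tau$, this function increases strictly from $-\infty$ to $\infty$. Thus $f^F$ has a single interior zero $y^*$, and it points away from $y^*$ on both sides.

Trajectories from $U_k$ satisfy $\dot y=f^F(y)+O(e^{-c_0t})$, uniformly. Hence there is a constant $C$ such that
\[
|y(t')-y^*|\ge|y(t)-y^*|-Ce^{-c_0t}\qquad\text{for all }t'\ge t .
\]
Suppose the right-hand side were positive for some $t$. Then $y$ would stay a fixed distance from $y^*$, as well as from $0$ and $1$. So $|f^F(y)|$ would be bounded below, and $|y-y^*|$ would grow without bound, which is impossible.

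It follows that $|y-y^*|\le Ce^{-c_0t}$ on $U(t)$, and so $m(U(t))=O(e^{-c_0t}(1+t)^S)$. On the other hand, the divergence on $U(t)$ tends uniformly to $(f^F)'(y^*)\ge0$. Liouville's formula then gives $m(U(t))\ge C'e^{-c_0t/2}m(U_k)$ with $C'>0$. Hence $m(U_k)=0$.
\end{proof}

\section{Expanding densities}\label{sm:density}

In this section $\bx$ is an interior point of a face, and $S$ denotes the number of strategies in that face. The bounds $u_{ab}\ge-\delta$ and $0\le A_{ab}\le\beta$ are inherited by subgames. We use densities of the form
\[
\rho=e^{\tau\phi(\bx)}\prod_cx_c^{-q}.
\]

The vector field is $\sum_{a<b}j_{ab}(e_a-e_b)$, where $j_{ab}=x_a^qx_bg_{ab}-x_ax_b^qg_{ba}$. Therefore $\mathcal D_\rho=\rho^{-1}\sum_{a<b}(\partial_a-\partial_b)(\rho j_{ab})$. For a given pair $a<b$ we abbreviate
\begin{gather*}
W=x_a^\tau+x_b^\tau,\qquad p=x_a^\tau/W,\qquad \bar p=1-p,\qquad g=g_{ab},\qquad \bar g=1-g,\\
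\alpha=\frac1{x_b}+(\partial_a-\partial_b)\phi,\qquad
\bar\alpha=\frac1{x_a}-(\partial_a-\partial_b)\phi .
\end{gather*}
Using $(\partial_a-\partial_b)g=u_{ab}\,g\bar g$, we obtain
\begin{equation}\label{eq:div}
\mathcal D_\rho=\sum_{a<b}x_ax_bW\left[\tau\alpha pg+\tau\bar\alpha\bar p\bar g+u_{ab}\,g\bar g\right].
\end{equation}

\subsection{Proof of Theorem \ref{thm:weak}}

Take $\phi=0$. Since $g_{ab}\ge1/(1+e^\beta)$ and $g_{ab}g_{ba}\le\frac14$, Eq.~(\ref{eq:div}) gives
\begin{align*}
\mathcal D_\rho&=\sum_ax_a^q\sum_{b\ne a}g_{ab}\left(\tau+u_{ab}x_bg_{ba}\right)
\ge\sum_ax_a^q\left[\frac{\tau(S-1)}{1+e^\beta}-\frac\delta4(1-x_a)\right]\\
&\ge(S-1)\left[\frac{\tau}{1+e^\beta}-\frac{\delta}{4S}\right]\sum_ax_a^q .
\end{align*}
The last step is Chebyshev's sum inequality, $\sum_ax_a^{q+1}\ge S^{-1}\sum_ax_a^q$. The result is positive if $S\ge2$ and $S>\delta(1+e^\beta)/(4\tau)$. Applying Lemma~\ref{lem:null}(i) to each such face proves the theorem. \qed

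\subsection{Proof of Theorem \ref{thm:onset}(a): the case \texorpdfstring{$q\le2$}{q<=2}}

Assume $\delta\le4\tau$. By Lemma~\ref{lem:null}(ii), almost no trajectory has exactly two survivors. It remains to find a density with $\mathcal D_\rho>0$ on each face with $S\ge3$. Our densities are symmetric functions, so we may order the frequencies as $x_1\ge x_2\ge\dots\ge x_S>0$. By Eq.~(\ref{eq:div}),
\begin{equation}\label{eq:E}
\mathcal D_\rho\ge\tau\sum_{a<b}E_{ab},\qquad
E_{ab}=x_ax_bW\left[\alpha pg+\bar\alpha\bar p\bar g-4g\bar g\right].
\end{equation}

For $\tau\le1$ we again take $\phi=0$. The Cauchy--Schwarz inequality gives
\[
\frac{\alpha pg+\bar\alpha\bar p\bar g}{g\bar g}\ge\left(\sqrt{p/x_b}+\sqrt{(1-p)/x_a}\right)^2 .
\]
The right-hand side increases with $p$ up to $p=x_a/(x_a+x_b)$. Since $\tau\le1$, we have $\frac12\le p\le x_a/(x_a+x_b)$. The right-hand side is therefore at least
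\[
\tfrac12\left(x_a^{-1/2}+x_b^{-1/2}\right)^2\ge\frac{4}{x_a+x_b}>4 .
\]
So every $E_{ab}$ is positive.

\subsection{Proof of Theorem \ref{thm:onset}(a): the case \texorpdfstring{$q>2$}{q>2}}

For $\tau>1$ we take $\phi=G(R)$, where $R=(\sum_cx_c^\tau)^{1/\tau}$ and $G'(t)=\min\{2,1/t\}$. This function is $C^1$. For a pair $a<b$ put
\[
\kappa=\frac1{x_a}+\frac1{x_b}>4,\qquad \omega=\min\{1,2R\}\,\frac{W}{R^\tau}\in(0,1].
\]
Then $(\partial_a-\partial_b)\phi=\omega(p/x_a-\bar p/x_b)$, and hence
\begin{equation}\label{eq:alpha}
\alpha=\frac{1-\omega}{x_b}+\omega\kappa p=p\left(\frac1{x_b}+\frac\omega{x_a}\right)+\frac{(1-\omega)\bar p}{x_b},\qquad
\bar\alpha=\frac{1-\omega}{x_a}+\omega\kappa\bar p .
\end{equation}
Now $p\ge x_a/(x_a+x_b)$, which means $\kappa p\ge1/x_b$ and $\kappa\bar p\le1/x_a$. Thus the expression for $\alpha$ is non-decreasing in $\omega$, and
\begin{equation}\label{eq:lower}
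\alpha\ge1/x_b,\qquad \bar\alpha\ge\kappa\bar p>4\bar p .
\end{equation}
We will also use the identity
\begin{equation}\label{eq:square}
p^2g+\bar p^2\bar g-g\bar g=(g-\bar p)^2\ge0 .
\end{equation}
It implies
\begin{equation}\label{eq:E2}
E_{ab}\ge x_ax_bW\left[(\alpha-4p)pg+(\bar\alpha-4\bar p)\bar p\bar g\right].
\end{equation}
So $E_{ab}>0$ whenever $\alpha\ge4p$. By Eq.~(\ref{eq:lower}) this covers all pairs with $x_b\le\frac14$, and in particular all pairs with $b\ge4$. Three pairs remain.

\emph{The pair $(1,2)$.} We have $W\ge x_2^{\tau-1}(x_1+x_2)$ and $R^\tau-W\le x_2^{\tau-1}(1-x_1-x_2)$. Hence $W/R^\tau\ge x_1+x_2$. Also $\min\{1,2R\}\ge x_1+x_2$, because $R\ge x_1$. Thus $\omega\ge(x_1+x_2)^2\ge4x_1x_2$. Since $1/x_2+4x_2\ge4$, Eq.~(\ref{eq:alpha}) gives
\begin{equation}\label{eq:12}
\alpha-4p\ge(1-4x_1x_2)\,\bar p/x_2\ge0 .
\end{equation}
This finishes the proof if $x_3\le\frac14$. From now on assume that $d=x_3-\frac14$ is positive.

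\emph{The pair $(1,3)$.} We now have $x_1<\frac12$, so $\min\{1,2R\}\ge2x_1$. Moreover $\sum_{c\ge4}x_c<x_3$, so $R^\tau\le2(x_1^\tau+x_3^\tau)$. Hence $\omega\ge x_1$, and $\alpha\ge p(1/x_3+1)\ge4p$. Thus $E_{13}>0$.

\emph{The pair $(2,3)$.} This term may be negative. Put $k=1/(px_3)$, so that $k\le\kappa$. Equation~(\ref{eq:lower}) gives $\alpha\ge kp$ and $\bar\alpha\ge k\bar p$. By Eq.~(\ref{eq:square}) and $g\bar g\le\frac14$,
\[
E_{23}\ge x_2x_3W(k-4)g\bar g\ge-x_2^q\max\left\{0,\ \frac1p\left(x_3-\frac1{4p}\right)\right\}\ge-d\,x_2^q .
\]
The last step holds because $t(x_3-t/4)$ decreases in $t$ for $t\ge1$.

\emph{The pair $(1,2)$ makes up the deficit.} All abbreviations now refer to the pair $(1,2)$. Since $x_1+x_2<\frac34$, we have $4x_1x_2<\frac9{16}$ and $x_2<\frac38$. Also $d/x_1\le1-1/(4x_3)\le\frac14$. Equation~(\ref{eq:12}) and $p\ge\frac12$ give
\[
(\alpha-4p)p\ge\tfrac7{12}\,\bar p\ge\bar p\,d/x_1 .
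\]
Next, $4/\kappa\le x_1+x_2<\frac34$, so Eq.~(\ref{eq:lower}) gives $\bar\alpha-4\bar p\ge\bar\alpha/4$. From Eq.~(\ref{eq:alpha}) and $\kappa x_1\ge1$ we have $x_1\bar\alpha\ge1-\omega p$. Finally, $\omega p\le2R(x_1/R)^\tau\le2x_1$. Using $x_1+2x_3\le1$, we arrive at
\[
\bar\alpha-4\bar p\ge\frac{1-2x_1}{4x_1}\ge\frac{d}{x_1} .
\]
Inserting both estimates into Eq.~(\ref{eq:E2}) yields $E_{12}\ge x_2W\bar p\,d=d\,x_2^q$.

Thus $E_{12}+E_{23}\ge0$, while $E_{13}$ and all other terms are positive. So $\mathcal D_\rho>0$. By Lemma~\ref{lem:null}, almost every trajectory has exactly one survivor, and hence converges to a corner. \qed

\section{Stabilisation by a zero-sum game}\label{sm:rotation}

We prove Theorem~\ref{thm:onset}(b). We need the fact that a real square matrix with negative trace can be made stable by adding an antisymmetric matrix. This is known as stabilisation by rotation \cite{crauel}, and we include a short proof.

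Let $H$ be the symmetric part of the matrix, and let $t<0$ be its mean eigenvalue. By continuity there is a unit vector $v$ with $v^THv=t$. The compression of $H$ to $v^\perp$ again has mean eigenvalue $t$. By induction, there is an orthonormal basis in which all diagonal entries of $H$ equal $t$. In this basis, add the antisymmetric matrix that cancels all entries below the diagonal. Every eigenvalue of the result equals $t$.

Now suppose $u_{12}<-4\tau$, and let an interior point $\bx$ approach $(\frac12,\frac12,0,\dots,0)$. The term $(1,2)$ in Eq.~(\ref{eq:trace}) has a negative limit. All other terms tend to zero, because $K_{ab}\le\min\{x_a,x_b\}^\tau$. Fix an interior $\bx$ at which the sum is negative. The sum is unchanged when an antisymmetric $Q$ is added to $A$.

Let $V=\{\xi:\sum_a\xi_a=0\}$, so that $\mathbb R^S=\mathbb R\bx\oplus V$. We may prescribe independently the linear form $\xi^TQ\bx$ on $V$ and the antisymmetric form $\xi'^TQ\xi$ on $V\times V$. We choose the first to be
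\[
\xi^TQ\bx=-\sum_a\xi_a\left[(A\bx)_a+\tau\ln x_a\right].
\]
All $h_a$ are then equal for the game $A+Q$, so $\bx$ is a fixed point.

The second choice adds an arbitrary skew-adjoint operator to $B$ in Eq.~(\ref{eq:JLB}), since $\langle z',\Pi QDz\rangle=(Dz')^TQ(Dz)$ for $z,z'\in Z$. It therefore adds an arbitrary skew-adjoint operator to $\tau L^{1/2}(I+B)L^{1/2}$. This operator is similar to $J$ and has negative trace, so it can be made stable. \qed

\section{Proof of the matrix inequality}\label{sm:matrix}

We prove Lemma~\ref{lem:matrix} by comparing two determinants along a ray in the complex plane. The use of perturbation determinants, and the special role of the exponent $\frac12$, are familiar from the theory of Volterra operators \cite{gk}.

Rescale so that $\lambda_1=1$, and put $\Sigma=\sum_j\lambda_j^\nu$. Since $\nu>\frac12$, we can fix $\theta\in(0,\pi/4]$ with $\nu(\pi-\theta)>\pi/2$. Let $w=re^{i\theta}$ with $r>0$.

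\emph{A lower bound from stability.} Consider $\det[I-wL(I+B)]$. A real eigenvalue $\mu\le0$ of $L(I+B)$ contributes the factor $1+|\mu|w$. A conjugate pair contributes $1+2|\mathrm{Re}\,\mu|\,w+|\mu|^2w^2$. Both $w$ and $w^2$ have non-negative real part, so each factor has real part at least one. Hence
\begin{equation}\label{eq:det}
1\le\left|\det[I-wL(I+B)]\right|=|\det(I-wL)|\,|\det(I-TB)|,\qquad T=wL(I-wL)^{-1}.
\end{equation}

\emph{An upper bound from the size of $B$.} If a matrix $X$ has eigenvalues $\chi_j$, then
\[
\ln|\det(I-X)|=\tfrac12\sum_j\ln\left(1-2\,\mathrm{Re}\,\chi_j+|\chi_j|^2\right)\le|\tr X|+\tfrac12\|X\|_{\rm F}^2 ,
\]
by $\ln(1+t)\le t$ and Schur's inequality $\sum_j|\chi_j|^2\le\|X\|_{\rm F}^2$. Taking $X=TB$ in Eq.~(\ref{eq:det}), and writing $\|T\|$ for the operator norm, we obtain
\begin{equation}\label{eq:ray}
-\sum_j\ln|1-w\lambda_j|\le\|T\|_{\rm F}\|B\|_{\rm F}+\tfrac12\|T\|^2\|B\|_{\rm F}^2 .
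\end{equation}
For $t>0$ we have $|1-te^{i\theta}|\ge\max\{1,t\}\sin\theta$. The eigenvalues of the normal matrix $T$ therefore have moduli at most $\min\{1,r\lambda_j\}/\sin\theta$. Using $\lambda_j^2\le\lambda_j^\nu$ and $\min\{1,t\}^2\le t^\nu$, we find
\[
\|T\|\le\frac{\min\{1,r\}}{\sin\theta},\qquad
\|T\|_{\rm F}\le\frac{\min\{r,r^{\nu/2}\}}{\sin\theta}\sqrt\Sigma .
\]

\emph{Integration along the ray.} We use the standard Mellin integral
\[
\int_0^\infty\ln(1+\zeta r)\,r^{-1-\nu}\,\dd r=\frac{\pi\zeta^\nu}{\nu\sin\pi\nu}\qquad(|\arg\zeta|<\pi,\ 0<\nu<1),
\]
with $\zeta=\lambda_je^{-i(\pi-\theta)}$. Multiplying Eq.~(\ref{eq:ray}) by $r^{-1-\nu}$ and integrating gives
\[
\frac{-\pi\cos[\nu(\pi-\theta)]}{\nu\sin\pi\nu}\,\Sigma
\le\left(\frac1{1-\nu}+\frac2\nu\right)\frac{\sqrt\Sigma\,\|B\|_{\rm F}}{\sin\theta}
+\left(\frac1{2-\nu}+\frac1\nu\right)\frac{\|B\|_{\rm F}^2}{2\sin^2\theta}.
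\]
The coefficient on the left is positive by the choice of $\theta$. Solving this quadratic inequality for $\sqrt\Sigma$ gives $\Sigma\le C_\nu\|B\|_{\rm F}^2$. \qed

\section{Construction of the games}\label{sm:construction}

We prove Lemma~\ref{lem:games}. The method is pole placement by a feedback of rank one \cite{wonham}, and the task is to bound the feedback independently of $n$. The infinite-dimensional counterpart is a rank-one perturbation that turns a compact self-adjoint operator into a Volterra operator. Baranov and Yakubovich \cite{by} characterised when this is possible, in terms of infinite products like the one in Eq.~(\ref{eq:product}). The argument below is self-contained. All constants in it depend only on $q$ and $\gamma$.

\subsection{Frequencies and time scales}

Since $\gamma>2$, we can choose $\varepsilon\in(0,\frac13]$ so small that
\[
\vartheta=\frac{1-\varepsilon}{[1+(2\varepsilon)^\tau]^2}\qquad\text{satisfies}\qquad\sigma=\gamma\vartheta-2>0 .
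\]
Since $\gamma>\tau$, we can choose $c>0$ with $c\sum_{a=1}^\infty a^{-\gamma/\tau}=\varepsilon$. The fixed point will be
\[
x_a=c\,a^{-\gamma/\tau}\quad(1\le a\le n),\qquad x_0=1-\sum_{a=1}^nx_a\ge1-\varepsilon\ge\tfrac23 .
\]

Put $s_a=x_a^\tau$, and define
\[
\ell(s)=\sum_{b=0}^nx_b\frac{s\,s_b}{s+s_b},\qquad
\ell_a=\ell(s_a)=\sum_{b=0}^nx_bK_{ab}\quad(1\le a\le n).
\]
For $0<s\le s_1$ we have $\ell(s)\le s$ and $\ell'(s)\ge x_0(1+s/s_0)^{-2}\ge\vartheta$. Hence $\dd\ln\ell/\dd\ln s\ge\vartheta$ on this range. Integrating,
\begin{equation}\label{eq:sep}
\ell_b/\ell_a\ge(s_b/s_a)^\vartheta=(a/b)^{2+\sigma}\qquad(1\le b<a\le n).
\end{equation}
In particular $\ell_1>\dots>\ell_n>0$.

\subsection{A bounded feedback}

From here on, vectors and matrices other than $A$ are indexed by $1,\dots,n$, and $\one$ is the vector of ones. Let $\Lambda=\operatorname{diag}(\ell_a)$ and $\mu=\ell_n/n$. Define
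\begin{equation}\label{eq:r}
r_a=\frac{(\ell_a+\mu)^n}{\ell_a\prod_{b\ne a}(\ell_a-\ell_b)}=\frac{(1+\mu/\ell_a)^n}{\prod_{b\ne a}(1-\ell_b/\ell_a)} .
\end{equation}
The characteristic polynomial of $\Lambda(I-r\one^T)$ is
\[
\prod_a(\zeta-\ell_a)+\sum_a\ell_ar_a\prod_{b\ne a}(\zeta-\ell_b).
\]
It is monic of degree $n$, and it agrees with $(\zeta+\mu)^n$ at the $n$ points $\zeta=\ell_a$. So all eigenvalues of $\Lambda(I-r\one^T)$ equal $-\mu<0$.

We now bound $r_a$. Equation~(\ref{eq:sep}) gives
\[
\frac{\ell_b}{\ell_a}-1\ge\left(\frac ab\right)^{\sigma}\left(\frac{a^2}{b^2}-1\right)\quad(b<a),\qquad
1-\frac{\ell_b}{\ell_a}\ge1-\frac{a^2}{b^2}\quad(b>a).
\]
The factors $1-a^2/b^2$ with $b>n$ lie in $(0,1)$, so including them can only decrease the product. Therefore
\begin{equation}\label{eq:product}
\prod_{\substack{1\le b\le n\\ b\ne a}}\left|1-\frac{\ell_b}{\ell_a}\right|
\ge\left(\frac{a^a}{a!}\right)^{\sigma}\prod_{\substack{b\ge1\\ b\ne a}}\left|1-\frac{a^2}{b^2}\right|
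=\frac12\left(\frac{a^a}{a!}\right)^{\sigma}\ge\frac12\,2^{\sigma(a-1)} .
\end{equation}
The infinite product is evaluated by letting $t\to a$ in Euler's formula,
\[
\prod_{b\ne a}\left(1-\frac{t^2}{b^2}\right)=\frac{\sin\pi t}{\pi t\,(1-t^2/a^2)} .
\]
The last numerator in Eq.~(\ref{eq:r}) is at most $(1+1/n)^n\le e$. Thus $|r_a|\le2e\,2^{-\sigma(a-1)}$. This decays exponentially in $a$, while $x_a$ decays as a power. There is therefore a constant $R_*$, independent of $a$ and $n$, with
\begin{equation}\label{eq:R}
|r_a|\le R_*\,x_a .
\end{equation}

\subsection{The payoff matrix}

For an $n\times n$ matrix $C$, to be chosen below, define the game by $A_{0b}=0$ for all $b$, and
\[
A_{a0}=v_a,\qquad A_{ab}=v_a+C_{ab},\qquad v_a=\tau\ln\frac{x_0}{x_a}-\sum_{b=1}^nC_{ab}x_b\qquad(a,b\ge1).
\]
Then $h_a=\tau\ln x_0$ for every strategy, so $\bx$ is a fixed point.

Eliminating $\xi_0=-\sum_{a\ge1}\xi_a$ from Eq.~(\ref{eq:lin}), we have
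\[
\eta_a-\eta_0=\left[(C+\tau D^{-1}+\tau x_0^{-1}\one\one^T)\xi\right]_a,\qquad
\dot\xi_a=x_a\Big[\ell_a(\eta_a-\eta_0)-\sum_{b\ge1}x_bK_{ab}(\eta_b-\eta_0)\Big].
\]
In these coordinates the Jacobian is
\begin{equation}\label{eq:Jred}
J=D\Lambda(I-P)\left(C+\tau D^{-1}+\tau x_0^{-1}\one\one^T\right),\qquad P_{ab}=\frac{x_bK_{ab}}{\ell_a}.
\end{equation}

Since $K_{ab}\le K_{a0}$ and $\ell_a\ge x_0K_{a0}$, we have $0\le P_{ab}\le x_b/x_0$. The row sums of $P$ are thus at most $\frac12$. It follows that $(I-P)^{-1}=I+N$ with $N=\sum_{k\ge1}P^k$. Here $0\le N_{ab}\le2x_b/x_0\le3x_b$, and the row sums of $I+N$ are at most $2$. We choose
\[
C=\tau\left[ND^{-1}-(I+N)D^{-1}r\one^T-x_0^{-1}\one\one^T\right].
\]
The last factor of $J$ in Eq.~(\ref{eq:Jred}) then equals $\tau(I+N)D^{-1}(I-r\one^T)$, and so
\[
J=\tau\Lambda(I-r\one^T).
\]
All eigenvalues of $J$ equal $-\tau\mu$. The fixed point is linearly stable.

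Finally, Eq.~(\ref{eq:R}) gives $|C_{ab}|\le\tau(3+2R_*+\frac32)$. Also $\tau\ln(x_0/x_a)=\gamma\ln a+\tau\ln(x_0/c)$, with $\frac23\le x_0\le1$. Hence $|A_{ab}-\gamma\ln a|$ is bounded independently of $n$, for all $1\le a\le n$ and $0\le b\le n$. This proves Lemma~\ref{lem:games}. \qed

\end{document}
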